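# Secure State Estimation Under Moving Sensor Attacks: An Algebraic Decoding Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound and complete secure estimators are usually designed for an adversary who keeps the same $s$ sensors throughout the observation window. We let the adversary choose $s$ new sensors at every sample.

The main result concerns linear plants with $n$ states whose eigenvalues lie within $c/s$ of $1$, where $c$ is a small absolute constant. Every continuous-time linear plant has this form when sampled fast enough. For these plants, a polynomial-time filter turns $O(sn)$ samples into one fixed-support problem with a weighted attack budget. Hence $2s$-sparse observability remains sufficient, and noiseless recovery reduces in polynomial time to the classical problem. Under bounded noise, the error is at most $(2s)^{O(n)}$ times the best worst-case error against a fixed adversary. The sampling rate, the window and, for $s\ge7$, the exponent are optimal up to constant factors in the worst case.

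Without fast sampling, we give a noiseless decoder using $(np)^{O(s)}$ arithmetic operations for $2s$-sparse observable plants with $p$ sensors, provided that no ratio of distinct eigenvalues is a root of unity. For arbitrary plants, $\binom{n+2s}{2s+1}$ noiseless samples suffice whenever any number does. This bound is tight within a factor $2^{O(s)}$ for $s$ up to order $\sqrt{n/\log n}$.

## I. Introduction

A controller that relies on networked sensors must estimate the state even when some of them lie. Shoukry, Nuzzo, Puggelli, Sangiovanni-Vincentelli, Seshia and Tabuada [1] gave a sound and complete estimator for this task, based on Satisfiability Modulo Theories (SMT). Their model only asks that the attack be sparse at each instant, and the adversary in their vehicle experiment switches between two encoders. Their formula, however, has one Boolean variable per sensor. Its guarantees therefore need the total number of sensors touched during a window to be at most $s$. An adversary who corrupts one packet per sample, in rotation, breaks this assumption.

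We call such an attack *moving*. It raises three questions:

1. *Redundancy.* Is $2s$-sparse observability still enough?
2. *Delay.* Are $n$ samples still enough?
3. *Computation.* Can one avoid searching over all $\binom ps^{\tau}$ attack patterns in a window of length $\tau$?

Earlier work falls into two groups: (i) fixed supports and (ii) moving supports.

For fixed supports, recovery is possible exactly under $2s$-sparse observability [2], [3]. It is NP-hard in general, and takes polynomial time when every eigenvalue has geometric multiplicity one [4].

For moving supports, the closest work is by Chang, Hu and Tomlin [5]. They give conditions for uniqueness when the eigenvalues are distinct and positive, and decode by an $\ell_1$ relaxation, which need not be exact whenever the solution is unique. Finite windows are known to suffice in related problems on switched systems [6] and sparse inputs [7]. Roots of unity and Skolem's theorem govern observability under packet losses [8].

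Our starting point is that the samples of one sensor form an error-correcting code in time, while the sensors form a second code in space. We decode the first with a noise-tolerant form of Sudan's algorithm [9], and join the two with Forney's reliability weights [10]. Polynomial fitting with noise and outliers was studied in [11], [12]. Here we need adversarially placed outliers at a rate of one half, and signals that are only approximately polynomials.

The contributions are as follows.

- If all eigenvalues lie within $c/s$ of $1$, a polynomial-time filter reduces moving attacks to fixed ones (Theorems IV.4 and IV.5). This holds under bounded noise and requires no additional sensors. The filter also applies to nonlinear plants with bounded analytic outputs (Corollary IV.7).
- If the plant is $2s$-sparse observable and no ratio of distinct eigenvalues is a root of unity, the state can be recovered from noiseless data in $(np)^{O(s)}$ arithmetic operations (Theorem III.3).
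- Over all plants that tolerate moving attacks, the longest necessary noiseless window is $\Theta(n^{2s+1})$ for each fixed $s$. When $s$ may grow, it reaches $e^{\Omega(\sqrt{n\log n})}$ (Theorem II.3).

Section II states the problem and treats uniqueness. Sections III and IV present the two decoders. Section V gives matching examples, and Section VI lists what remains open.

## II. The Secure State Estimation Problem

### A. Notation

We write $\operatorname{supp}(v)$ for the set of nonzero positions of a vector $v$. For a polynomial $P$, $\|P\|_1$ is the sum of the moduli of its coefficients. For an entire function $f$, let $M_R(f)=\max_{|z|\le R}|f(z)|$. Throughout, $s\ge1$ and $d=2s+1\le p$. *Polynomial time* refers to the bit length of rational input data.

### B. System and Attack Model

After subtracting the response to the known input, the measurements are
$$y^{(t)}=CA^tx^*+a^{(t)}+\psi^{(t)},\qquad |\operatorname{supp}(a^{(t)})|\le s,\qquad \|\psi^{(t)}\|_\infty\le\bar\psi .$$
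Here $x^*\in\mathbb R^n$ and $y^{(t)}\in\mathbb R^p$. The values and the support of $a^{(t)}$ are arbitrary at each $t$.

Let $C_i$ be row $i$ of $C$, and let $\mathcal O_i$ have rows $C_iA^t$ for $0\le t<\tau$. The plant is *$2s$-sparse observable* if it is observable from every set of $p-2s$ sensors.

### C. Problem Statement

**Problem II.1.** Given $A$, $C$, $s$, $\bar\psi$ and $y^{(0)},\dots,y^{(\tau-1)}$, estimate $x^*$.

**Proposition II.2.** Two initial states with difference $z$ can produce the same $\tau$ measurements if and only if, for each $t<\tau$, at most $2s$ entries of $CA^tz$ exceed $2\bar\psi$ in modulus.

*Proof.* Subtracting the two explanations gives necessity. For sufficiency, divide the large entries between the two attacks, and split each small entry equally between the two noise terms. ∎

Our benchmark for the error is
$$\Gamma_\tau=\max_{|\mathcal I|=p-2s}\ \sup\{\|z\|_2:\ \|\mathcal O_iz\|_\infty\le1\text{ for all }i\in\mathcal I\}.$$
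It is finite for a $2s$-sparse observable plant when $\tau\ge n$. By the same splitting argument, every estimator has worst-case error at least $\Gamma_\tau\bar\psi$, even against a fixed adversary.

### D. Uniqueness of Solutions

Let $\bar\psi=0$. Call $z$ *hidden for $\tau$ steps* if $|\operatorname{supp}(CA^tz)|\le2s$ for all $t<\tau$. Let $\tau^*$ be the least $\tau$ for which only $z=0$ is hidden, with $\tau^*=\infty$ if there is none. By Proposition II.2, $\tau^*$ is the shortest window that always determines the state. If $\tau^*<\infty$, the plant is $2s$-sparse observable.

**Theorem II.3 (Length of the Window).** Let $\tau_0=\binom{n+2s}{2s+1}$.

1. For every plant, either $\tau^*\le\tau_0$ or $\tau^*=\infty$.
2. For any distinct primes $q_1,\dots,q_d$, there is a rational plant with $1+\sum_j(q_j-1)$ states, $d$ sensors and simple eigenvalues for which $\tau^*=q_1\cdots q_d$.
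3. Let $T(n,s)$ be the largest finite $\tau^*$ among plants with at most $n$ states, $n\ge2$. There is an absolute constant $c_1>0$ such that, for $d\le c_1\sqrt{n/\log n}$,
$$\left(\frac n{2d}\right)^d\le T(n,s)\le\left(\frac{6n}d\right)^d .$$

*Proof.* (1) Let $\mathcal F_\tau$ be the span of the forms
$$z\mapsto\prod_{i\in S}C_iA^tz,\qquad |S|=d,\quad t<\tau.$$
Its common zeros are exactly the vectors hidden for $\tau$ steps. Since $\mathcal F_{\tau+1}=\mathcal F_1+\mathcal F_\tau\circ A$, this increasing chain is constant once two consecutive terms agree. The forms of degree $d$ make up a space of dimension $\tau_0$. So the chain has reached its limit $\mathcal F$ by step $\tau_0$.

(2) Take as states the functions $g=\sum_jg_j$ on $\mathbb Z$, where $g_j$ is real and $q_j$-periodic. Let $A$ be the shift. Its eigenvalues are $1$ and the nontrivial $q_j$-th roots of unity, each occurring once. Put $q=\prod_jq_j$ and $\mu=\sum_j1/q_j$, and let $\bar g$ be the mean of $g$. The sensors are
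$$C_vg=g(0)-v\,\bar g/\mu,\qquad v=0,\dots,d-1.$$
Thus $g$ is hidden at time $t$ exactly when $g(t)\in\{0,\dots,d-1\}\cdot\bar g/\mu$.

The function that counts the indices $j$ with $q_j\mid t+1$ has mean $\mu$. It first takes the value $d$ at $t=q-1$. Hence $\tau^*\ge q$.

Now suppose that $g\ne0$ is hidden for $q$ steps, which is a full period. Then $\bar g\ne0$, so we may scale to $\bar g=\mu$. The values of $g$ then lie in $\{0,\dots,d-1\}$.

By the Chinese remainder theorem, the residues modulo the $q_j$ vary independently. So $h_j=g_j-\min g_j$ takes nonnegative integer values, and $g=\min g+\sum_jh_j$. Let $k_j$ be the sum of $h_j$ over one period. Taking means gives
$$\sum_j\frac{k_j-1}{q_j}\in\mathbb Z .$$
Therefore $k_j\equiv1\pmod{q_j}$, and every $h_j$ is nonzero. Their maxima are attained simultaneously, so $\max g\ge d$, a contradiction.

(3) For small $c_1$, the interval $[n/(2d),n/d]$ contains $d$ primes by the prime number theorem. Part (2) then gives the lower bound. The upper bound follows from $\tau_0\le(e(n+d)/d)^d$ and $d\le n$. ∎

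In the plants of part (2), each sensor alone observes the whole state, and $n$ samples defeat a fixed adversary. A moving adversary is also defeated eventually, but can delay this for $e^{\Omega(\sqrt{n\log n})}$ steps. An efficient decoder therefore needs some hypothesis beyond uniqueness.

## III. Algebraic Decoder

Call $A$ *nonresonant* if no ratio of two distinct nonzero eigenvalues is a root of unity. In this section, $A$ is nonresonant, the plant is $2s$-sparse observable, and $\bar\psi=0$. We work over $\mathbb C$.

Uniqueness alone could be deduced from the Skolem–Mahler–Lech theorem, in the spirit of [8]. To obtain an algorithm, we multiply residuals so that the unknown attack pattern disappears, as is done with unknown modes in hybrid system identification [13].

### A. Isolating One Coordinate

The first lemma is known from [14].

**Lemma III.1.** Let $\ell_1,\dots,\ell_p$ be linear forms on a vector space, at least $d$ of which are nonzero at each nonzero vector. Then the products $\prod_{i\in S}\ell_i$ with $|S|=d$ span all forms of degree $d$.

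*Proof.* By induction on $d$, the products with $|S|=d-1$ span the forms of degree $d-1$. For each such $S$, the forms $\ell_i$ with $i\notin S$ have no common nonzero root, so they span all linear forms. ∎

Let $U\ne0$ be an $A$-invariant subspace. For an eigenvalue $\lambda$ of $A|_U$, let $P_\lambda$ be the spectral projection and $\nu$ the size of its largest Jordan block. Put $\Pi_\lambda=(A-\lambda I)^{\nu-1}P_\lambda$, and let $\ell_\lambda$ be any nonzero coordinate of this map. Then $\ell_\lambda\circ A=\lambda\ell_\lambda$.

**Lemma III.2.** For some $\lambda$, the form $\ell_\lambda^d$ belongs to $\mathcal F|_U$.

*Proof.* We first find $\lambda$ such that $F\circ\Pi_\lambda\in\mathcal F|_U$ for all $F\in\mathcal F_1$. If $A|_U$ is nilpotent, then $\Pi_0$ is a power of $A$ and $\lambda=0$ works.

Otherwise, consider the multiplicative group generated by the nonzero eigenvalues, modulo torsion. It is free abelian, so it has a total order compatible with multiplication. By nonresonance, distinct eigenvalues have distinct images. Let $\lambda$ be the largest. A product of $d$ eigenvalues then equals $\lambda^d$ only if every factor is $\lambda$.

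For $t\ge n$, expand $F(A^tz)$ in the sequences $t^k\mu^t$. The coefficient of $t^{d(\nu-1)}\lambda^{dt}$ is a nonzero constant times $F(\Pi_\lambda z)$. These sequences are linearly independent, so every coefficient lies in $\mathcal F|_U$.

The nonzero vectors in the image of $\Pi_\lambda$ are eigenvectors. By sparse observability, at least $d$ sensors are nonzero at each of them. Applying Lemma III.1 on this image completes the proof. ∎

### B. Soundness and Completeness, Noiseless Case

**Theorem III.3.** Let $A$ be nonresonant, let the plant be $2s$-sparse observable, and let $\bar\psi=0$. Given the eigenvalues of $A$, the state $x^*$ can be computed from $\tau_0$ samples with $(np)^{O(s)}$ exact arithmetic operations and zero tests.

*Proof.* From the data, form the span $\mathcal E$ of the polynomials
$$m(x)\prod_{i\in H}\bigl(y_i^{(t)}-C_iA^tx\bigr),\qquad |H|=s+1,\quad t<\tau_0,$$
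where $m$ ranges over the monomials of degree at most $s$. Each $H$ contains a sensor that is honest at time $t$, so all of $\mathcal E$ vanishes at $x^*$. Each set of $2s+1$ sensors contains $s+1$ that are honest at time $t$. Hence $F(x-x^*)\in\mathcal E$ for every $F\in\mathcal F$.

Maintain an affine space $x_0+U$ that contains $x^*$, with $U$ invariant. Start with $U=\mathbb C^n$. For each eigenvalue $\lambda$ of $A|_U$, use linear algebra to find all univariate polynomials $r$ of degree at most $d$ such that
$$r(\ell_\lambda(u))=E(x_0+u)\quad\text{on }U\quad\text{for some }E\in\mathcal E .$$
They all vanish at $\alpha=\ell_\lambda(x^*-x_0)$. So whenever their greatest common divisor is a power of a linear polynomial, it reveals $\alpha$. This happens for the $\lambda$ of Lemma III.2, because $(X-\alpha)^d$ is then among them.

Now impose $\ell_\lambda(u)=\alpha$. This replaces $U$ by the invariant subspace $\ker\ell_\lambda$. After $n$ rounds only $x^*$ remains. All the linear systems involved have size $(np)^{O(s)}$. ∎

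## IV. Fast Sampling and Completeness in the Presence of Noise

We now give a filter whose running time is polynomial in $s$ as well, and which tolerates noise. The assumption is
$$|\lambda-1|\le c/s\quad\text{for every eigenvalue }\lambda\text{ of }A. \tag{IV.1}$$
Repeated eigenvalues, Jordan blocks and resonances are allowed. If $A=e^{hA_c}$, then (IV.1) holds once $h$ times the spectral radius of $A_c$ is at most $c/(2s)$.

### A. Overall Architecture

Let $\mathcal V$ be the $n$-dimensional space of real sequences annihilated by the characteristic polynomial of $A$. It is shift-invariant and contains every clean output $f_i(t)=C_iA^tx^*$.

The filter cuts the window into $s$ blocks. For each sensor, it decodes each block into at most two members of $\mathcal V$. It keeps the candidate that best fits the whole window, and attaches a weight that reflects the quality of the fit.

The constants are chosen in the following order. Let $K\ge1$ be the absolute integer constant of Lemma IV.2, and put $\gamma=(32K)^6$. Choose an integer $\kappa$ with
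$$2^\kappa\ge2(8\kappa)^{11},\qquad 2^\kappa\ge2\gamma e^{\gamma+1}. \tag{IV.2}$$
Then set
$$c=\frac1{16\kappa},\qquad D=\kappa n,\qquad N=8D,\qquad\tau=sN .$$
The block length is $N$, and $N\ge66n$.

### B. Growth of Clean Outputs

Each $f\in\mathcal V$ extends to an entire function, real on the real axis, that solves $\prod_{j=1}^n(\partial-\mu_j)f=0$. Here the $\mu_j$ are the principal logarithms of the eigenvalues. By (IV.1), $|\mu_j|\le\omega:=2c/s$, and $\omega\tau=n$. The first estimate below is due to Tijdeman [15].

**Lemma IV.1.** Let $f\in\mathcal V$ and $0<R\le\tau$.

1. For $\beta\ge2$, we have $M_{\beta R}(f)\le(\beta e^{\beta+1})^nM_R(f)/(\beta-1)$.
2. If $E$ consists of at least $11n$ integers in $[0,R)$, then $M_R(f)\le2(R/n)^{11n}\max_E|f|$.

*Proof.* (1) Newton interpolation gives
$$f(z)=\sum_{j<n}e_j(z)\,\bigl[(\partial-\mu_1)\cdots(\partial-\mu_j)f\bigr](0),$$
where $e_j(z)$ is the divided difference of $\mu\mapsto e^{\mu z}$ at $\mu_1,\dots,\mu_{j+1}$. The integral formula for divided differences gives $|e_j(z)|\le|z|^je^{\omega|z|}/j!$. By Cauchy's estimates, the bracket has modulus at most
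$$\sum_{k\le j}\binom jk\omega^{j-k}k!R^{-k}M_R(f)\le j!R^{-j}e^{\omega R}M_R(f).$$
Sum over $j$ with $|z|=\beta R$, and use $\omega R\le n$.

(2) Let $L$ be the polynomial interpolating $f$ at $m=11n$ points of $E$. The nodes are distinct integers, so Lagrange's formula gives
$$M_R(L)\le\sum_{j<m}\frac{(2R)^{m-1}}{j!\,(m-1-j)!}\max_E|f|\le\left(\frac{4eR}m\right)^m\max_E|f| .$$
Hermite's remainder formula on the circle of radius $5R$, followed by part (1), gives
$$M_R(f-L)\le\tfrac54\,2^{-m}M_{5R}(f)\le\tfrac12M_R(f),$$
because $5e^6<2^{11}$. Hence $M_R(f)\le2M_R(L)$, and the claim follows from $4e<11$. ∎

We use part (2) at two scales. On a block ($R=N$), its constant is at most $2^D$ by (IV.2). On the window ($R=\tau$), its constant is $\Lambda=2(8\kappa s)^{11n}$.

### C. Generating Candidates

**Lemma IV.2.** There is an absolute constant $K$ with the following property. Let $D\ge1$, $N=8D$ and $\zeta_t=t/N$. From $v_0,\dots,v_{N-1}\in[-1,1]$, one can compute $N+2$ polynomials in polynomial time. Suppose that a real polynomial $P$ has $\deg P<D$ and $\|P\|_1\le1$, and that
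$$|P(\zeta_t)-v_t|\le\varepsilon\quad\text{for at least }N/2\text{ indices }t,$$
where $0<\varepsilon\le1$. Then some computed polynomial $g$ satisfies $\|g-P\|_1\le K^D\varepsilon^{1/6}$.

*Proof.* Write $\lesssim$ for inequality up to a factor $2^{O(D)}$ with an absolute constant. We use Facts 1–3 of the Appendix.

Find polynomials $Q_0,Q_1,Q_2$ with $\deg Q_j<(4-j)D$ and $\max_j\|Q_j\|_1=1$ such that
$$Q_0(\zeta_t)+Q_1(\zeta_t)v_t+Q_2(\zeta_t)v_t^2=0\quad\text{for all }t.$$
They exist because there are $9D$ unknowns and $8D$ homogeneous equations. Put $\Delta=Q_1^2-4Q_0Q_2$, and define the linear operator $\mathcal T(H)=2\Delta H'-\Delta'H$.

Over real $g$ with $\deg g<D$ and $\|g\|_1\le1$, output one minimizer of each of the following objectives. Each minimization is a linear program.

- (a) $\|Q_0+Q_1g\|_1$.
- (b) $\|Q_1+2Q_2g\|_1$.
- (c$_t$) $\|\mathcal T(Q_1+2Q_2g)\|_1+|g(\zeta_t)-v_t|$, for each $t<N$.

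Let $E$ be the set of indices where $|P(\zeta_t)-v_t|\le\varepsilon$, and let $\eta=\varepsilon^{1/6}$. The polynomial $S=Q_0+Q_1P+Q_2P^2$ has degree less than $4D$, and $|S(\zeta_t)|\le3\varepsilon$ for $t\in E$. By Fact 2, $\|S\|_1\lesssim\eta^6$. With $G=Q_1+2Q_2P$, we have
$$\Delta=G^2-4Q_2S. \tag{IV.3}$$

*Case 1: $\|Q_2\|_1\le\eta$.* Then $\|Q_0+Q_1P\|_1\lesssim\eta$. If $\|Q_1\|_1<1/2$, the normalization forces $1\lesssim\eta$, and any output will do. Otherwise the minimizer of (a) satisfies $\|Q_1(g-P)\|_1\lesssim\eta$, and Fact 1 gives $\|g-P\|_1\lesssim\eta$.

*Case 2: $\|Q_2\|_1>\eta$ and $\|G\|_1\le\eta^2$.* The minimizer of (b) satisfies $\|Q_2(g-P)\|_1\le\eta^2$. Fact 1 again gives $\|g-P\|_1\lesssim\eta$.

*Case 3: $\|Q_2\|_1>\eta$ and $\|G\|_1>\eta^2$.* Let $\hat G=G/\|G\|_1$. By Fact 2, some $t\in E$ has $|\hat G(\zeta_t)|\gtrsim1$. By (IV.3), every $H$ of degree less than $3D$ satisfies
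$$\|\mathcal T(H)-2G(GH'-G'H)\|_1\lesssim\eta^6\|H\|_1 . \tag{IV.4}$$
Taking $H=G$ shows that $P$ has objective value $\lesssim\eta^6$ in (c$_t$).

Let $g$ be the computed minimizer of (c$_t$), and put $H=2Q_2(g-P)$. Then
$$\|H\|_1\le4,\qquad\|\mathcal T(H)\|_1\lesssim\eta^6,\qquad|H(\zeta_t)|\lesssim\eta^6 .$$
By (IV.4) and Fact 1,
$$\|\hat GH'-\hat G'H\|_1\lesssim\eta^6/\|G\|_1^2\le\eta^2 .$$
Fact 3 gives $\|H-\alpha\hat G\|_1\lesssim\eta^2$ for some $\alpha$. Evaluating at $\zeta_t$ shows that $|\alpha|\lesssim\eta^2$. Hence $\|H\|_1\lesssim\eta^2$, and Fact 1 gives $\|g-P\|_1\lesssim\eta$. ∎

### D. Refining the Candidates

Lemma IV.2 loses a sixth root, and clean outputs are not exactly polynomials. We overcome both problems by applying the lemma repeatedly to the residual. Let $\|\cdot\|_B$ be the maximum norm over a block, which we shift to $\{0,\dots,N-1\}$.

**Algorithm 1** (Decode-Block). The input is $y_0,\dots,y_{N-1}$ and $\bar\psi>0$. Start with $\mathcal L=\{0\}$ and $\rho=2^D(\|y\|_B+\bar\psi)$. Repeat the following while $\rho\ge\gamma^D\bar\psi$, and then return $\mathcal L$.

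1. Put $\theta=4^{-D}\rho$. For each $h\in\mathcal L$, apply Lemma IV.2 to the values $(y_t-h(t))/(4^D\rho)$, clipped to $[-1,1]$.
2. For each resulting $g$, find an element of $\mathcal V$ closest to $h(t)+4^D\rho\,g(\zeta_t)$ in $\|\cdot\|_B$. Round its initial values to a dyadic grid, moving it by at most $\theta/4$.
3. Keep the candidates that are within $2\theta$ of $y_t$ for at least $N/2$ times $t$.
4. Let $\mathcal L$ be a maximal subset of these with pairwise distances greater than $\rho/4$. Halve $\rho$.

**Proposition IV.3.** Algorithm 1 runs in polynomial time and returns at most two sequences. If $f\in\mathcal V$ is within $\bar\psi$ of $y_t$ for at least $N/2$ times, then some returned $h$ has $\|f-h\|_B\le\gamma^D\bar\psi$. The same guarantee can be obtained for $\bar\psi=0$.

*Proof.* *Size of the list.* Among three sets of at least $N/2$ times, two share at least $N/6\ge11n$ times. By Lemma IV.1(2), the corresponding candidates are at distance at most $2^D\cdot4\theta\le\rho/4$. So step 4 keeps at most two.

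*Accuracy.* We show that some $h\in\mathcal L$ always satisfies $\|f-h\|_B\le\rho$. This holds initially by Lemma IV.1(2). Given such an $h$, the same lemma yields $M_N(f-h)\le2^D\rho$.

Let $P$ be the Taylor polynomial of degree less than $D$ of the function $\zeta\mapsto(f-h)(N\zeta)/(4^D\rho)$. Cauchy's estimates give $\|P\|_1\le D2^{-D}\le1$. By Lemma IV.1(1) and (IV.2), the remainder on $|\zeta|\le1$ is at most
$$\frac{2\gamma^{-D}M_{\gamma N}(f-h)}{4^D\rho}\le\gamma^{-D}.$$
Since $\bar\psi\le\gamma^{-D}\rho$, and clipping can only reduce the distance to $P(\zeta_t)$, Lemma IV.2 applies with $\varepsilon=2\gamma^{-D}$. So one of the targets in step 2 is within
$$4^D\rho\left(K^D(2\gamma^{-D})^{1/6}+\gamma^{-D}\right)\le3\cdot8^{-D}\rho$$
of $f$. Projection onto $\mathcal V$ at most doubles this distance, so the rounded candidate is within $\theta$ of $f$. It survives step 3 because $\bar\psi\le\theta$. After step 4, some member of $\mathcal L$ is within $\rho/4+\theta\le\rho/2$ of $f$.

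*Running time.* There are at most $1+\log_2(1+\|y\|_B/\bar\psi)$ rounds. Each solves $O(N)$ linear programs, and the rounding keeps all bit lengths polynomial.

*Zero noise.* By Lemma IV.1(2), the initial values of $f$ are the unique solution of the rational linear system given by the uncorrupted samples. Their bit length therefore has a known polynomial bound. Run the algorithm with a sufficiently small positive $\bar\psi$ of polynomial bit length, and recover these values by continued fractions. ∎

### E. Soundness and Completeness

The correctness of a fixed-support estimator rests on one property of the attack budget: two admissible attack sets together contain at most $2s$ sensors. The filter restores this property.

**Theorem IV.4 (From Moving to Fixed Attacks).** There are absolute constants $c,\kappa,K_0$ such that the following holds under (IV.1). Let $\tau=8\kappa sn$ and $\Psi=(2s)^{K_0n}\bar\psi$. Suppose that signals $f_1,\dots,f_p\in\mathcal V$ are observed for $\tau$ steps, with noise at most $\bar\psi$ and with at most $s$ of them attacked at each step.

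In polynomial time, one can compute sequences $\hat Y_i\in\mathbb R^\tau$, weights $w_i\ge0$ and a budget $W$ such that:

1. the set $\mathcal B^*=\{i:\|\hat Y_i-f_i\|_\infty>\Psi\}$ has total weight at most $W$;
2. the union of any two sets, each of weight at most $W$, has at most $2s$ elements.

*Proof.* Let $e_i$ be the number of times at which sensor $i$ is attacked, so that $\sum_ie_i\le s\tau$.

For each sensor, apply Proposition IV.3 to all $s$ blocks. Extend the candidates to the window, and add the zero sequence so that the list is nonempty. If $e_i\le\tau/2$, then some block is at least half honest. In that case, by Lemma IV.1(2), some candidate is within $\theta_1=\Lambda\gamma^D\bar\psi$ of $f_i$ on the whole window.

The *score* of a candidate is the number of times at which it differs from the data by more than $\theta_1+\bar\psi$. Let $\hat Y_i$ be a candidate with the least score $\sigma_i$. Define
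$$\tau'=\tau-11n,\qquad k_i=\min(\sigma_i,\tau'/2),\qquad w_i=\tau'-2k_i,\qquad W=s\tau-\sum_ik_i .$$
Choose $K_0$ so that $(2s)^{K_0n}\ge\Lambda(\Lambda\gamma^D+2)$ for all $s$ and $n$. Then $\Psi\ge\Lambda(\theta_1+2\bar\psi)$.

(1) We always have $k_i\le e_i$. If $e_i\le\tau/2$, this is because the accurate candidate has score at most $e_i$. Otherwise it follows from $k_i\le\tau'/2$.

Let $i\in\mathcal B^*$. At any time that is neither attacked nor counted in $\sigma_i$, we have $|\hat Y_i-f_i|\le\theta_1+2\bar\psi$. By Lemma IV.1(2), there are fewer than $11n$ such times, so $e_i+\sigma_i>\tau'$. This gives $e_i\ge\tau'-k_i$ when $k_i=\sigma_i$. When $k_i=\tau'/2$, the same inequality is just $e_i\ge k_i$. Thus $e_i\ge k_i+w_i$ on $\mathcal B^*$, and
$$\sum_ik_i+\sum_{i\in\mathcal B^*}w_i\le\sum_ie_i\le s\tau .$$

(2) If $\mathcal B$ and $\mathcal B'$ both have weight at most $W$, then
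$$\tau'\,|\mathcal B\cup\mathcal B'|\le2\sum_ik_i+\sum_{i\in\mathcal B}w_i+\sum_{i\in\mathcal B'}w_i\le2s\tau .$$
Since $\tau>11n(2s+1)$, we have $2s\tau/\tau'<2s+1$. ∎

Consider now the formula
$$\phi::=\bigwedge_{i=1}^p\Bigl(\lnot b_i\Rightarrow\|\hat Y_i-\mathcal O_ix\|_\infty\le\Psi\Bigr)\ \wedge\ \Bigl(\sum_{i=1}^pw_ib_i\le W\Bigr).$$
Like the formula in [1], it has one Boolean variable and one convex constraint per sensor, together with a single pseudo-Boolean constraint.

**Theorem IV.5 (Soundness and Completeness).** Let the plant satisfy (IV.1) and be $2s$-sparse observable. Under any moving attack on $s$ sensors, $\phi$ is satisfiable, and every solution $(x,b)$ obeys
$$\|x-x^*\|_2\le2(2s)^{K_0n}\,\Gamma_\tau\bar\psi .$$

*Proof.* By Theorem IV.4(1), $x^*$ and the indicator of $\mathcal B^*$ satisfy $\phi$. For any solution $(x,b)$, part (2) leaves at least $p-2s$ sensors outside $\mathcal B^*\cup\operatorname{supp}(b)$. Each of them has $\|\mathcal O_i(x-x^*)\|_\infty\le2\Psi$. ∎

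**Corollary IV.6.** Under the same assumptions and with $\bar\psi=0$, the state can be recovered in polynomial time with $s+1$ calls to a solver for the ordinary, unweighted fixed-support problem. These calls use the same matrix $A$ and a subset of the sensors. In particular, if every eigenvalue has geometric multiplicity one, the polynomial-time method of [4] can serve as the solver.

*Proof.* We use Forney's argument [10]. Draw $u$ uniformly from $[0,\tau'/2)$ and delete the sensors with $k_i>u$. Charge $1$ for each deleted sensor and $2$ for each remaining member of $\mathcal B^*$.

The expected charge of sensor $i$ is $2k_i/\tau'$ outside $\mathcal B^*$, and $2(\tau'-k_i)/\tau'$ inside. Both are at most $2e_i/\tau'$. The expected total is therefore less than $2s+1$, so some $u$ has total charge at most $2s$. If an odd number of sensors was deleted, delete the next one in order of $k_i$ as well.

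Thus, for some $r\in\{0,\dots,s\}$, deleting the $2r$ sensors with the largest $k_i$ leaves at most $s-r$ incorrect sequences. The remaining plant is $2(s-r)$-sparse observable, so the solver returns $x^*$ on this instance. Try every $r$, and test each answer against the raw data. Theorem IV.5 gives $\tau^*\le\tau$, so only $x^*$ passes. ∎

The filter never uses $C$, and it uses $A$ only through $\mathcal V$. It therefore extends beyond linear plants. In the next statement, $n$ is a free accuracy parameter and time is measured in samples.

**Corollary IV.7.** Let $\tau=8\kappa sn$. Suppose that the clean outputs of a possibly nonlinear plant extend holomorphically to $|z|\le2(2s)^{K_0}\tau$, with modulus at most $M$. Put $\Psi=(2s)^{K_0n}\bar\psi+2^{1-n}M$.

Then one can compute $\hat Y_i$, $w_i$ and $W$ in polynomial time such that the true outputs are within $2\Psi$ of the $\hat Y_i$, outside a set of weight at most $W$. Any trajectory that passes this test is within $4\Psi$ of the true outputs, throughout the window, on at least $p-2s$ sensors.

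*Proof.* Apply Theorem IV.4 with $\mathcal V$ equal to the polynomials of degree less than $n$. Count the Taylor remainder, which is at most $2M(2(2s)^{K_0})^{-n}$, as additional noise. ∎

## V. Worst-Case Examples

The following examples show that the three orders of magnitude in Theorem IV.5 cannot be improved. Each has $d=2s+1$ sensors, any one of which observes the state.

### A. Sampling Rate

Let $A$ be the planar rotation by $\pi/d$. Choose the sensors and a state $z$ so that $C_iA^tz=\sin(\pi(t+i)/d)$ for $i=1,\dots,d$. One output vanishes at every time, so $\tau^*=\infty$. Here $|\lambda-1|<2/s$. Hence the constant $c$ in (IV.1) cannot be replaced by $2$.

### B. Window

Let $A$ be a Jordan block with eigenvalue $1$, and let $z$ be a cyclic vector. Any polynomial of degree exactly $n-1$ equals $C_iA^tz$ for a suitable row $C_i$, and that sensor observes the state. Give the $d$ sensors disjoint consecutive runs of $n-1$ integer roots, starting at $0$. Then $\tau^*>(2s+1)(n-1)$.

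### C. Noise

Fix any $\tau\ge n$. Let the states be the polynomials $g(\zeta)$ of degree less than $n$, with the coefficients as coordinates. Define
$$(Ag)(\zeta)=g(\zeta+1/\tau),\qquad C_ig=g\bigl(-(i-\tfrac12)/d\bigr).$$
All eigenvalues equal $1$. Lagrange interpolation at $n$ sample points, spaced at least $1/(2n)$ apart, gives $\Gamma_\tau\le(8n)^{n-1}/(n-1)!\le22^{n-1}$.

For the unit vector $g=\zeta^{n-1}$, at each $t<\tau$ some output has modulus at most $(2d)^{-(n-1)}$. By Proposition II.2, every estimator that uses this window has worst-case error at least
$$(2d)^{n-1}\bar\psi\ \ge\ (s/6)^{n-1}\,\Gamma_\tau\bar\psi .$$
For $s\ge7$ and $n\ge2$, this factor is $(2s)^{\Omega(n)}$.

## VI. Conclusions

When a linear plant is sampled fast enough, a moving adversary can be handled with the same sensors as a fixed one, and with only polynomially more computation. At slow sampling rates, resonances can postpone recovery for a superpolynomial time or prevent it altogether.

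The constants in Section IV were not optimized. The value of $c$ given by the proof is far too small for practical use, and no experiments are reported.

Two questions remain open. The first is the size of $T(n,s)$ when $s$ is much larger than $\sqrt{n/\log n}$. The second is whether nonresonant plants admit a window polynomial in both $n$ and $s$ without fast sampling.

## References

[1] Y. Shoukry, P. Nuzzo, A. Puggelli, A. L. Sangiovanni-Vincentelli, S. A. Seshia and P. Tabuada, "Secure state estimation for cyber physical systems under sensor attacks: A satisfiability modulo theory approach," arXiv:1412.4324.

[2] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," arXiv:1205.5073.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," arXiv:1309.3511.

[4] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827.

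[5] Y. H. Chang, Q. Hu and C. J. Tomlin, "Secure estimation based Kalman filter for cyber-physical systems against adversarial attacks," arXiv:1512.03853.

[6] M. Babaali and M. Egerstedt, "Pathwise observability and controllability are decidable," *Proc. IEEE CDC*, 2003.

[7] K. Poe, E. Mallada and R. Vidal, "Invertibility of discrete-time linear systems with sparse inputs," arXiv:2403.20294.

[8] R. M. Jungers, W. P. M. H. Heemels and A. Kundu, "Observability and controllability analysis of linear systems subject to data losses," arXiv:1609.05840.

[9] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound," *J. Complexity*, 1997.

[10] G. D. Forney, "Generalized minimum distance decoding," *IEEE Trans. Inf. Theory*, 1966.

[11] S. Arora and S. Khot, "Fitting algebraic curves to noisy data," *J. Comput. Syst. Sci.*, 2003.

[12] D. Kane, S. Karmalkar and E. Price, "Robust polynomial regression up to the information theoretic limit," *Proc. FOCS*, 2017.

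[13] R. Vidal, S. Soatto, Y. Ma and S. Sastry, "An algebraic geometric approach to the identification of a class of linear hybrid systems," *Proc. IEEE CDC*, 2003.

[14] Ş. O. Tohăneanu, "On the De Boer–Pellikaan method for computing minimum distance," *J. Symbolic Comput.*, 2010.

[15] R. Tijdeman, "On the number of zeros of general exponential polynomials," *Indag. Math.*, 1971.

## Appendix

All polynomials below have degree $O(D)$, and $\lesssim$ is as in the proof of Lemma IV.2. The Mahler measure of $P=a\prod_j(\zeta-r_j)$ is $\mathrm M(P)=|a|\prod_j\max(1,|r_j|)$. It is multiplicative and satisfies the classical bounds $\mathrm M(P)\le\|P\|_1\le2^{\deg P}\mathrm M(P)$.

**Fact 1.** $\|P\|_1\|Q\|_1\lesssim\|PQ\|_1\le\|P\|_1\|Q\|_1$.

*Proof.* The first inequality follows from the bounds on the Mahler measure. The second is the triangle inequality. ∎

**Fact 2.** If $\deg P<4D$ and $E\subseteq\{0,\dots,N-1\}$ has at least $4D$ elements, then $\|P\|_1\lesssim\max_{t\in E}|P(\zeta_t)|$.

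*Proof.* Take $m=4D$ of the nodes. Their Lagrange basis polynomials have total coefficient norm at most
$$\sum_{j<m}\frac{(2N)^{m-1}}{j!\,(m-1-j)!}\le(8e)^{4D}. \qquad ∎$$

**Fact 3.** If $\|G\|_1=1$, then for every $H$ there is $\alpha\in\mathbb C$ with $\|H-\alpha G\|_1\lesssim\|GH'-G'H\|_1$.

*Proof.* Uniformly in $b\ge0$,
$$\int_1^2\log|r-b|\,dr\ge\log\max(1,b)-O(1).$$
Sum this over the moduli $b$ of the roots of $G$. It follows that some circle $|\zeta|=r$, with $1\le r\le2$, has $|G|\gtrsim\mathrm M(G)\gtrsim1$ throughout.

Put $\delta=\|GH'-G'H\|_1$. On that circle, $|(H/G)'|\lesssim\delta$. Integrating along the circle gives $|H/G-\alpha|\lesssim\delta$ for some constant $\alpha$, and hence $|H-\alpha G|\lesssim\delta$ there. Cauchy's estimates then bound the coefficients of $H-\alpha G$. ∎
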